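# Clipped Christoffel sampling: sharp recovery guarantees for posterior sampling with arbitrary priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a state from $m$ random noisy sensors by posterior sampling, when the prior is within Wasserstein distance $\varepsilon$ of the true signal distribution. Rowbottom, Huang, Schönlieb and Adcock proved that $m\gtrsim\kappa H$ sensors give error $O(\eta+\sigma)$, provided the noise level satisfies $\sigma\gtrsim m\varepsilon$. Here $\kappa$ is a weighted supremum of the Christoffel function and $H$ is the entropy of the prior at scale $\eta$.

We strengthen each part of this theorem. We replace $\kappa$ by a *clipped* constant, which is never larger and can be exponentially smaller. We weaken the noise condition to $\sigma\gtrsim\sqrt\kappa\,\varepsilon$, allow nonlinear sensors, and reduce the error to
$$O\big(\eta+\sigma\sqrt{H/m}+\sqrt{\sigma\varepsilon}\big).$$
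Lower bounds show that the sensor count, the noise condition and all three error terms are sharp. We also exhibit priors for which clipped sampling needs $O(k)$ sensors, while Christoffel sampling needs $e^{\Omega(k)}$ with any estimator.

## 1 Introduction

Many scientific problems require a whole field to be inferred from a few noisy sensors, and the result depends on where those sensors are. Classical optimal sensor placement (OSP) treats this question for Gaussian priors and linear reduced models [15, 16]. Generative priors, which are used through posterior sampling [8], fit neither description. A theory for them must handle an arbitrary prior $\mathcal P$, and must allow the true distribution $\mathcal R$ to differ from it.

Jalal, Karmalkar, Dimakis and Price [14] developed such a theory for Gaussian measurements. Adcock and Huang [2] extended it to general random matrices. Rowbottom, Huang, Schönlieb and Adcock [20] brought it to OSP by drawing sensors according to the Christoffel function of the prior. To our knowledge, theirs is the strongest guarantee available in this setting.

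Their result has three limitations. The Christoffel function is a pointwise supremum over all secants, so it can be very large or infinite for simple priors. The error bound does not decrease as sensors are added. And the permitted distance between $\mathcal R$ and $\mathcal P$ shrinks like $1/m$, so adding sensors eventually voids the guarantee.

We remove all three. Our contributions are:

1. A recovery guarantee for arbitrary priors and possibly nonlinear sensors, with a smaller sensor count, a noise condition independent of $m$, and a smaller error (Theorem 3.2).
2. A placement rule, **clipped Christoffel sampling** (Corollary 3.3), which can need exponentially fewer sensors than Christoffel sampling (Theorem 4.3).
3. A reduction from $k^2$ to $k\log k$ sensors for priors on $k$-dimensional subspaces, with an analogue for unions of subspaces (Corollary 3.4).
4. Matching lower bounds (Theorems 4.1 and 4.2), and a placement criterion that is within an entropy factor of the best placement for every prior (Theorem 4.4).

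Several ingredients have precedents. Christoffel sampling comes from least squares [9] and was extended to nonlinear classes in [1, 10]. Errors of order $\sigma/\sqrt m$ under optimized sampling are known for least squares on unions of subspaces [19]. When $\mathcal R=\mathcal P$, the rate $\eta+\sigma\sqrt{H/m}$ is the one predicted by the testing theory of Le Cam and Birgé [5]. Our clipped condition is a form of Mendelson's small-ball condition [17].

The main difficulty is the case $\mathcal R\ne\mathcal P$. An approximate cover leaves a fixed fraction of the prior uncontrolled, whereas posterior contraction theory asks that this fraction be exponentially small [11], or else tempers the likelihood [4]. Perturbation bounds such as [13] compare two posteriors, which is a different question. We use a change of measure, as in [2, 14], and combine it with a residual test of the kind used to build confidence sets [18]. This test produces the term $\sqrt{\sigma\varepsilon}$. Our examples showing that the term is necessary are in the spirit of [3].

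## 2 Setup and background on Christoffel sampling

Consider first point measurements $y_i=f^*(\theta_i)+n_i$ of a function on a probability space $(\Theta,\rho)$. A *secant* of $\mathcal P$ is a function $s=(f-g)/\|f-g\|$ with $f\ne g$ in $\operatorname{supp}\mathcal P$. The Christoffel function and its integral are
$$K(\mathcal P)(\theta)=\sup_s s(\theta)^2,\qquad C(\mathcal P)=\int K(\mathcal P)\,d\rho .$$
Christoffel sampling, as defined in [20], draws sensors independently from
$$d\mu^\star=\Big(\frac{K(\mathcal P)}{2C(\mathcal P)}+\frac12\Big)d\rho. \tag{1}$$

Thus $K(\mathcal P)$ is an envelope lying above all the energy of every secant. We will show that much less is needed. The envelope only has to capture a fixed fraction of the energy, and only for pairs of signals whose distance exceeds the target accuracy.

## 3 Theoretical setup and results

### 3.1 Setup

Let $\mathbb X$ be a separable Hilbert space. Let $\mathcal R,\mathcal P$ be Borel probability measures carried by a Borel set $\mathbb X_0\subseteq\mathbb X$; supports are taken relative to $\mathbb X_0$. Let $(\Theta,\rho)$ be a probability space.

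A *sensing operator* is a jointly measurable map $(\theta,f)\mapsto L(\theta)(f)\in\mathbb R$, not necessarily linear in $f$. Write $D_{f,g}(\theta)=L(\theta)(f)-L(\theta)(g)$ and assume that
$$\int D_{f,g}^2\,d\rho\le\beta\|f-g\|^2,\qquad f,g\in\mathbb X_0. \tag{2}$$
Point evaluation in $L^2_\rho$ satisfies this with $\beta=1$.

The *sampling measure* is a probability measure $d\mu=w^{-1}d\rho$. We write $w_{\min}\le1\le w_{\max}<\infty$ for the essential bounds of $w$. Draw $f^*\sim\mathcal R$, $\theta\sim\mu^{\otimes m}$ and $n\sim\mathcal N(0,\sigma^2I_m)$ independently, where $\sigma>0$. We observe
$$y=L(\theta)(f^*)+n,\qquad L(\theta)(f)=(L(\theta_i)(f))_{i=1}^m .$$
The reconstruction $\hat f$ is a draw from
$$\mathcal P(df\mid y,\theta)\propto\exp\big(-\|y-L(\theta)(f)\|^2/2\sigma^2\big)\,\mathcal P(df).$$

As in [2, 14], $\mathrm{Cov}_{\eta,\delta}(\mathcal P)$ is the least number of closed $\eta$-balls, centred in $\operatorname{supp}\mathcal P$, whose union has mass at least $1-\delta$. The symbol $\lesssim$ hides only universal constants in formal statements.

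### 3.2 Main theoretical result

**Definition 3.1 (Clipped nondegeneracy).** For $\Sigma\subseteq\mathbb X_0$ and $r>0$, let
$$\mathbb S_r(\Sigma)=\{D_{f,g}/\|f-g\|: f,g\in\Sigma,\ \|f-g\|\ge r\}.$$
Let $0<\alpha\le\min\{\beta,\kappa\}$. We call $\mu$ *$(\alpha,\kappa)$-nondegenerate on $\Sigma$ at resolution $r$* if
$$\int\min\{ws^2,\kappa\}\,d\mu\ge\alpha\qquad\text{for all }s\in\mathbb S_r(\Sigma). \tag{3}$$

**Theorem 3.2.** *Let $1\le p\le\infty$, $0<\delta\le1/4$, $\varepsilon,\eta,\zeta\ge0$ and $r>0$. Suppose that $W_p(\mathcal R,\mathcal P)\le\varepsilon$, and that $\mu$ is $(\alpha,\kappa)$-nondegenerate at resolution $r$ on a Borel set $\Sigma$ with $\mathcal P(\Sigma)\ge1-\zeta$. Put*
$$H=\log\mathrm{Cov}_{\eta,\delta}(\mathcal P)+\log(1/\delta),\qquad \varepsilon_\delta=\sqrt{\frac{\beta}{w_{\min}}}\;\frac{\varepsilon}{\delta^{1/\min\{p,2\}}},$$
*with $\varepsilon_\delta=0$ if $\varepsilon=0$. Suppose that, with $c=4000$,*
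$$m\ge c\,\frac\kappa\alpha\,H,\qquad \sigma^2\ge c\,\frac\kappa\alpha\,\varepsilon_\delta^2, \tag{4}$$
$$\alpha r^2\ge c\Big(\beta\eta^2+w_{\max}\frac{\sigma^2H}{m}+w_{\max}\,\sigma\varepsilon_\delta\Big). \tag{5}$$
*Then*
$$\mathbb P\big[\|f^*-\hat f\|\ge3r\big]\lesssim\delta+\zeta\exp(m\varepsilon_\delta^2/\sigma^2).$$
*In particular, the failure probability is $\lesssim\delta$ when $\Sigma=\operatorname{supp}\mathcal P$.*

**Comparison with [20].** The main theorem of [20] concerns linear $L$ with $\alpha\le\int s^2d\rho\le\beta$ for all $s=D_{f,g}/\|f-g\|$, where $f\neq g\in\operatorname{supp}\mathcal P$. Its proof also uses (2) on all of $\mathbb X_0$, and $\rho(\Theta)=1$. With $\kappa_w=\operatorname{ess\,sup}\,(w\sup_s s^2)$, it assumes
$$m\ge c(\alpha,\beta)(\kappa_w+1)(H+\sqrt{w_{\max}}),\qquad \sigma\ge\frac{m\varepsilon}{w_{\min}\delta^{1/p+1/2}}. \tag{6}$$
It concludes that the error is $\lesssim\max\{w_{\max},1/\alpha,\beta\}(\eta+\sigma)$, except with probability $\lesssim\delta$.

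In that setting, (3) holds on $\operatorname{supp}\mathcal P$ at every resolution with $\kappa=\kappa_w$, because nothing is clipped. Moreover, (6) gives $\sigma\ge m\varepsilon_\delta/\sqrt\beta$, so it implies (4) for a suitable $c(\alpha,\beta)$. Since (4) forces $H\le m$ and $\varepsilon_\delta\le\sigma$, Theorem 3.2 recovers that conclusion up to a universal constant.

It also gives more under the same hypotheses. By (6), $\sigma\varepsilon_\delta\le\sqrt\beta\,\sigma^2/m$, so the error is at most a constant depending on $\alpha,\beta$ times
$$\eta+\sigma\sqrt{w_{\max}H/m}.$$

We now choose $\mu$. Call an integrable $K\ge0$ a *clipped Christoffel function* for $(\Sigma,r,\alpha)$ if
$$\int\min\{s^2,K\}\,d\rho\ge\alpha\qquad\text{for all }s\in\mathbb S_r(\Sigma). \tag{7}$$
We also require $\alpha\le\min\{\beta,\int K\,d\rho\}$, which is automatic if $\mathbb S_r(\Sigma)\neq\emptyset$. Condition (3) says exactly that $K=\kappa/w$ satisfies (7), and this $K$ has integral $\kappa$. We should therefore minimize $\int K\,d\rho$ subject to (7). This is a convex problem, and a linear program when $\Theta$ and $\Sigma$ are finite.

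**Corollary 3.3 (Clipped Christoffel sampling).** *Let $K$ be a clipped Christoffel function, $C=\int K\,d\rho$ and $d\mu=(K/2C+1/2)\,d\rho$. Then Theorem 3.2 applies with $\kappa=2C$ and $w_{\max}\le2$.*

Indeed, $2C/w\ge K$. The ordinary Christoffel function is one feasible choice of $K$, so the optimal $C$ never exceeds the constant in [20]. Appendix B gives priors for which the former is finite and the latter is infinite.

For priors with linear structure, the entropy in the sensor count can also be reduced.

**Corollary 3.4 (Unions of subspaces).** *Let $L$ be linear, and let $\mathcal P$ be carried by a union $\Sigma\subseteq\mathbb X_0$ of $N$ subspaces of dimension at most $k\geq1$. Suppose that, for all $f,g\in\Sigma$,*
$$\int D_{f,g}^2\,d\rho\ge\alpha\|f-g\|^2,\qquad wD_{f,g}^2\le\kappa\|f-g\|^2\quad\text{a.e.},$$
*where $0<\alpha\le\min\{\beta,\kappa\}$. Let $p,\delta,\varepsilon,\varepsilon_\delta$ be as in Theorem 3.2 and $c'=36000$. If $m\ge c'(\kappa/\alpha)\log(kN/\delta)$ and $\sigma^2\ge c'(\kappa/\alpha)\varepsilon_\delta^2$, then, except with probability $\lesssim\delta$,*
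$$\|f^*-\hat f\|^2\lesssim\frac{w_{\max}}\alpha\Big(\sigma^2\,\frac{k+\log(N/\delta)}m+\sigma\varepsilon_\delta\Big).$$

For point evaluation and a standard Gaussian prior on one $k$-dimensional subspace, the measure (1) has $\kappa\le2k$. Hence $O(k\log(k/\delta))$ sensors suffice, as they do for least squares [9]. Condition (6) requires order $k^2$ sensors as soon as $\eta\le\sqrt k/10$.

## 4 Lower bounds and optimality

The examples in Theorems 4.1–4.3 use point evaluation on a finite set. A *placement* is any choice of sensors, deterministic or random, that is independent of the signal and the noise.

### 4.1 Sharpness of the main result

**Theorem 4.1.** *Let $\kappa\ge1$ and $k\ge\max\{23,\log\kappa\}$ be integers.*

*(a) There is a prior $\mathcal P=\mathcal R$ on the unit sphere, with $K(\mathcal P)\le4\kappa$ and $\log|\operatorname{supp}\mathcal P|\le2k$, such that for every placement of $m\le\kappa k/64$ sensors, every estimator has error at least $1/2$ with probability at least $1/2$. This holds even without noise.*

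*(b) For every $m$ and $\sigma$ there is a prior $\mathcal P=\mathcal R$, with $K(\mathcal P)\le4$ and $\log|\operatorname{supp}\mathcal P|\le k$, such that for every placement, every estimator has error at least $\frac\sigma8\sqrt{k/m}$ with probability at least $1/2$.*

So the product of $\kappa$ and the entropy is necessary, and so is the noise term. The term $\eta$ is necessary too: take $\kappa=1$ and $k\ge64m$ in (a), and scale the prior by $\eta/2$.

The next result concerns mismatch. Write $\varepsilon_\gamma=\varepsilon\gamma^{-1/\min\{p,2\}}$, which agrees with Theorem 3.2 when $\beta=1$ and $w\equiv1$.

**Theorem 4.2.** *Let $1\le p\le\infty$, $\varepsilon,\sigma>0$ and $0<\delta\le\gamma\le1/4$. Assume either*

*(a) $\kappa=2$, $\sigma\ge\varepsilon_\gamma$ and $t=\sqrt{\sigma\varepsilon_\gamma}$; or*

*(b) $\kappa\ge2$, $\sigma\le\frac12\sqrt\kappa\,\varepsilon_\gamma$, and $t\ge\varepsilon_\gamma$ is arbitrary.*

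*Then for every sufficiently large $m$ there is a problem with $\mu=\rho$, $W_p(\mathcal R,\mathcal P)\le\varepsilon$ and $\mathrm{Cov}_{0,\delta}(\mathcal P)=1$, in which $\mu$ is $(1/4,\kappa)$-nondegenerate on $\operatorname{supp}\mathcal P$ at every resolution, and yet*
$$\mathbb P\big[\|f^*-\hat f\|\ge t\big]\ge\gamma/4 .$$

Take $\gamma$ to be a large constant multiple of $\delta$. Part (a) then shows that the term $\sqrt{\sigma\varepsilon_\delta}$ is sharp. Part (b) shows that no error bound is possible when $\sigma$ is much smaller than $\sqrt\kappa\,\varepsilon_\delta$. In both cases the power of $\delta$ is sharp for every $p$.

### 4.2 Optimality for individual priors

The measure (1) optimizes an upper bound up to a constant factor. For a particular prior, it can be very far from minimizing the number of sensors actually needed.

**Theorem 4.3.** *For every integer $k\ge23$ there is a prior $\mathcal P=\mathcal R$ with the following properties for all $0<\sigma\le1$.*

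*(a) With $m\le e^{k/8}/(4k)$ sensors drawn from (1), every estimator has error at least $1/2$ with probability at least $1/2$.*

*(b) With $O(k+\log(1/\delta))$ sensors drawn as in Corollary 3.3 for a suitable $K$, posterior sampling returns $f^*$ exactly, except with probability $\lesssim\delta$.*

Clipping at the noise level gives a criterion that cannot lose more than an entropy factor. It is a maximin criterion in the tradition of Chernoff [7]. Fix $r>0$ and $0<\delta\le1/4$, and define
$$\Lambda=\sup_{\mu,\ \Sigma:\ \mathcal P(\Sigma)\ge1-\delta}\ \ \inf_{f,g\in\Sigma,\ \|f-g\|\ge r}\ \int\min\{D_{f,g}^2/\sigma^2,1\}\,d\mu .$$
Here $\mu$ ranges over all probability measures on $\Theta$, and an empty infimum equals $1$.

**Theorem 4.4.** *Let $\mathcal R=\mathcal P$ be arbitrary, and suppose that $|D_{f,g}(\theta)|\le M\|f-g\|$ for all $\theta,f,g$. Suppose that some placement of $m_*\ge1$ sensors and some estimator achieve error less than $r/2$ with probability at least $1-\delta/4$. Then $m_*\ge1/\Lambda$.*

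*Conversely, let $(\mu,\Sigma)$ attain at least $\Lambda/2$, and define $H$ with $\eta=\sigma\sqrt\Lambda/(90M)$. Then posterior sampling with $m\ge2000H/\Lambda$ sensors drawn from $\mu$ has error less than $3r$, except with probability $\lesssim\delta$. In particular, $m\geq 2000Hm_*$ suffices.*

## 5 Discussion and limitations

Theorem 3.2 gives the correct worst-case dependence on the number of sensors, the covering number, the constant $\kappa$, the noise and the mismatch. The threshold in (4) has a practical consequence. If the sensors are too accurate relative to the prior, one can add independent noise until (4) holds and use the matching likelihood. For fixed $\alpha,\beta,w_{\max}$, the error is then $O(\eta+\kappa^{1/4}\varepsilon_\delta)$, provided (3) holds at that resolution.

We do not claim optimal dependence on $\alpha$, $\beta$ or $w$, or optimality of the additive $\log(1/\delta)$, and we have not optimized the constants. Like [20], we analyse exact posterior sampling rather than a diffusion approximation. We give no guarantee for estimating a clipped Christoffel function from snapshots, and we do not treat online placement.

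## A Proofs

All the upper bounds follow from one abstract result. We prove it first, then derive its consequences and the lower bounds.

### A.1 Setup and objective

In A.1–A.3, $\mu$ is any probability measure on $\Theta$. Let $(f^*,g^*)$ be a coupling of $\mathcal R$ and $\mathcal P$, independent of $(\theta,n)$. Alongside the real data $y$, consider the *ideal* data
$$y^\circ=L(\theta)(g^*)+n.$$
A superscript $\circ$ marks any quantity computed from $y^\circ$ instead of $y$. Note that $\mathcal P(\cdot\mid y^\circ,\theta)$ is the conditional law of $g^*$ given $(y^\circ,\theta)$.

We will construct an auxiliary estimator and a test of its residual. On ideal data, it is very unlikely that the test is passed while the estimator is wrong. This probability is small enough to survive the change of measure from $y^\circ$ to $y$.

### A.2 Key definitions

Fix a measurable $v:\Theta\to[0,\infty)$ with $\sigma^2v\le\nu\le1$ $\mu$-a.e., and set
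$$d(f,g)^2=\int\min\{vD_{f,g}^2,1\}\,d\mu .$$
By Minkowski's inequality, $d$ satisfies the triangle inequality.

Fix an integer $0\le m_0\le m/2$ and put $m_1=m-m_0$. A *list* consists of $N$ measurable $\Sigma$-valued functions $f_1,\dots,f_N$ of $(\theta_i,y_i)_{i\le m_0}$. It is deterministic if $m_0=0$.

With Welsch's bounded loss $\psi(x)=1-e^{-x^2/2}$ [12], define
$$Q(f)=\frac1{m_1}\sum_{i>m_0}\psi\Big(\sqrt{v(\theta_i)}\,\big(y_i-L(\theta_i)(f)\big)\Big).$$
Let $\tilde f$ be the first element of the list that minimizes $Q$.

### A.3 Abstract result

We use Bernstein's inequality in the following form [6, Theorem 2.10]. Let $X_1,\dots,X_{m_1}$ be independent, with $|X_i|\le1$ and $\mathbb EX_i^2\le s^2$. Then, with probability at least $1-2e^{-t}$,
$$\Big|\frac1{m_1}\sum_i(X_i-\mathbb EX_i)\Big|\le s\sqrt{\frac{2t}{m_1}}+\frac t{3m_1}. \tag{8}$$

**Lemma A.1 (Loss comparison).** *Fix $f,g\in\mathbb X_0$, and let the data be generated by $g$. With probability at least $1-2e^{-t}$,*
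$$\frac{d(f,g)^2}{16}-\frac{9t}{m_1}\le Q(f)-Q(g)\le2d(f,g)^2+\frac{9t}{m_1}.$$

*Proof.* Write $d=d(f,g)$. The difference is an average of independent copies of $X=\psi(x+uZ)-\psi(uZ)$. Here $x=\sqrt{v(\theta)}D_{g,f}(\theta)$, $u=\sigma\sqrt{v(\theta)}\le1$, and $Z$ is standard normal.

Since $\psi$ is 1-Lipschitz with values in $[0,1]$, we have $|X|\le\min\{|x|,1\}$. Hence $\mathbb EX^2\le d^2$. A Gaussian integral gives
$$\mathbb E[X\mid\theta]=\frac{1-\exp\big(-x^2/(2+2u^2)\big)}{\sqrt{1+u^2}}.$$
This is at most $\min\{x^2,1\}$, and at least $2^{-1/2}(1-e^{-1/4})\min\{x^2,1\}$. Therefore $d^2/8\le\mathbb EX\le d^2$. Now apply (8) and use $d\sqrt{2t/m_1}\le d^2/16+8t/m_1$. ∎

**Theorem A.2.** *Let $0<\delta\le1/4$, $\lambda,r>0$, $b,\delta_1\ge0$ and $\omega=\lambda/1000$. Let $\mathcal P(\Sigma)\ge1-\zeta$, and assume the following.*

*(i) $d(f,g)^2\ge\lambda$ whenever $f,g\in\Sigma$ and $\|f-g\|\ge r$.*

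*(ii) The event*
$$G=\Big\{g^*\in\Sigma,\ \|f^*-g^*\|\le r,\ d(f^*,g^*)^2\le\omega,\ \min_jd(g^*,f_j)^2\le\omega,\ \min_jd(g^*,f_j^\circ)^2\le\omega\Big\}$$
*has probability at least $1-\delta_1$.*

*(iii) The variable $a=\|y-y^\circ\|/\sigma$ satisfies $\mathbb E\min\{a^2/b^2,1\}\le\delta$. For $b=0$, this means $a=0$ a.s.*

*(iv) $\dfrac{\log(N/\delta)+b^2}m+\dfrac{\nu b}{\sqrt m}\le\omega$.*

*Then $\mathbb P[\|f^*-\hat f\|\ge3r]\lesssim\delta+\delta_1+\zeta e^{b^2}$.*

*Proof.* **Step 1: the auxiliary estimator.** Let $A$ be the event that
$$\frac{d(f^*,f_j)^2}{16}-18\omega\le Q(f_j)-Q(f^*)\le2d(f^*,f_j)^2+18\omega\qquad\text{for all }j. \tag{9}$$
Let $A^\circ$ be its analogue for $y^\circ$ and $g^*$. Condition on the signals and the first $m_0$ observations, and apply Lemma A.1 with $t=\log(N/\delta)+b^2$. By (iv) and a union bound, each of $A,A^\circ$ fails with probability at most $2\delta e^{-b^2}$.

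Put
$$Q_0=Q(f^*)=Q^\circ(g^*)=\frac1{m_1}\sum_{i>m_0}\psi\big(\sqrt{v(\theta_i)}\,n_i\big).$$
On $G$, some $f_j$ has $d(f^*,f_j)^2\le4\omega$. So on $G\cap A$,
$$Q(\tilde f)\le Q_0+26\omega. \tag{10}$$
The lower bound in (9) then gives $d(f^*,\tilde f)^2\le704\omega$. Hence $d(g^*,\tilde f)^2\le(\sqrt{704}+1)^2\omega<\lambda$. The same argument applies to the ideal data. By (i),
$$\|g^*-\tilde f\|<r\ \text{ on }G\cap A,\qquad\|g^*-\tilde f^\circ\|<r\ \text{ on }G\cap A^\circ. \tag{11}$$

**Step 2: the residual test.** Let $\bar Q(\theta)=\mathbb E[Q_0\mid\theta]$ and $B=\{|Q_0-\bar Q(\theta)|\le2\omega\}$. Since $\psi(x)\le x^2/2$, each summand of $Q_0$ has conditional second moment at most $3\nu^2/4$. With $t=b^2$, the right side of (8) is at most $\sqrt3\,\nu b/\sqrt m+b^2/m\le2\omega$. Thus
$$\mathbb P[B^c\mid f^*,g^*,\theta,n_1,\dots,n_{m_0}]\le2e^{-b^2}. \tag{12}$$

Define two functions of the data:
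$$\varphi(\theta,y)=\mathcal P\big(\{f:\|f-\tilde f\|\ge r\}\mid y,\theta\big),\qquad\chi(\theta,y)=\mathbf 1\{Q(\tilde f)\le\bar Q(\theta)+28\omega\}.$$
By (10), $\chi=1$ on $G\cap A\cap B$. Since the ideal posterior is the conditional law of $g^*$, (11) gives
$$\mathbb E\varphi^\circ=\mathbb P[\|g^*-\tilde f^\circ\|\ge r]\le\delta_1+2\delta. \tag{13}$$

Similarly, $\mathbb E\varphi^\circ\chi^\circ=\mathbb P[\|g^*-\tilde f^\circ\|\ge r,\ \chi^\circ=1]$. Suppose that this last event occurs, that $A^\circ$ holds, and that $g^*\in\Sigma$. Then $G$ fails, by (11). Also, (i) and the ideal version of (9) give
$$Q_0\le Q^\circ(\tilde f^\circ)-\lambda/16+18\omega\le\bar Q(\theta)+46\omega-62.5\,\omega,$$
so $B$ fails as well.

The event $G$ is determined by the variables conditioned on in (12). Hence $\mathbb P[G^c\cap B^c]\le2\delta_1e^{-b^2}$, and
$$\mathbb E\varphi^\circ\chi^\circ\le\zeta+2(\delta+\delta_1)e^{-b^2}. \tag{14}$$

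**Step 3: change of measure.** Given $(f^*,g^*,\theta)$, the vector $\Delta=y-y^\circ$ is fixed. The log-density of the law of $y$ with respect to that of $y^\circ$, evaluated at $y$, is
$$T=a^2/2+\langle n,\Delta\rangle/\sigma^2\sim\mathcal N(a^2/2,a^2).$$
Therefore, for every measurable $F\ge0$ and every $u$,
$$\mathbb E[F(\theta,y)\mathbf 1\{T\le u\}]\le e^u\,\mathbb EF(\theta,y^\circ). \tag{15}$$

For $u\ge1$ we also have
$$\mathbb P[T>u\mid f^*,g^*,\theta]\le25\min\{a^2/u,1\}^2. \tag{16}$$
This is trivial unless $0<a^2\le u$. In that case the left side is at most $\mathbb P[Z>u/2a]\le24a^4/u^4$, by the fourth moment of a standard normal $Z$.

By (16) and (iii), $\mathbb P[T>1+b^2]\le25\delta$. By (12), (16) and the conditional Cauchy–Schwarz inequality,
$$\mathbb P[\{T>1\}\cap B^c]\le5\sqrt2\,e^{-b^2/2}\,\mathbb E\min\{a^2,1\}\le5\sqrt2\,e^{-b^2/2}\max\{1,b^2\}\,\delta\le8\delta .$$

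Now use the pointwise inequality
$$\varphi\le\varphi\mathbf 1\{T\le1\}+\varphi\chi\mathbf 1\{T\le1+b^2\}+\mathbf 1\{T>1+b^2\}+(1-\chi)\mathbf 1\{T>1\}.$$
By (13)–(15) and the last two estimates, the expectations of the four terms are at most
$$e(\delta_1+2\delta),\qquad e\big(\zeta e^{b^2}+2\delta+2\delta_1\big),\qquad25\delta,\qquad\delta_1+10\delta .$$
Hence $\mathbb P[\|\hat f-\tilde f\|\ge r]=\mathbb E\varphi\lesssim\delta+\delta_1+\zeta e^{b^2}$. Finally, $\|f^*-\tilde f\|<2r$ on $G\cap A$, by (11). The triangle inequality completes the proof. ∎

### A.4 Proof of Theorem 3.2

We may assume $\zeta<1/2$. Let $q=\min\{p,2\}$, and take an optimal $W_q$ coupling, so that $\mathbb E\|f^*-g^*\|^q\le\varepsilon^q$. We apply Theorem A.2 with $m_0=0$ and
$$\tau^2=\max\{w_{\max}\sigma^2,\kappa r^2\},\quad v=\frac w{\tau^2},\quad\nu=\frac{w_{\max}\sigma^2}{\tau^2},\quad\lambda=\frac{\alpha r^2}{\tau^2},\quad b=\frac{\sqrt m\,\varepsilon_\delta}\sigma .$$
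By (4), $\varepsilon_\delta\le\sigma$. By (2),
$$\tau^2d(f,g)^2\le\int D_{f,g}^2\,d\rho\le\beta\|f-g\|^2. \tag{17}$$

*Condition (i).* Let $f,g\in\Sigma$ with $\|f-g\|\ge r$, and let $s=D_{f,g}/\|f-g\|$. By (3),
$$\tau^2d(f,g)^2=\int\min\{wD_{f,g}^2,\tau^2\}\,d\mu\ge r^2\int\min\{ws^2,\kappa\}\,d\mu\ge\alpha r^2 .$$

*Condition (ii).* Take an optimal approximate cover. Form the list by choosing one point of $\Sigma$ from each ball that meets $\Sigma$. Then $\log(N/\delta)\le H$.

With probability at least $1-\delta-\zeta$, the signal $g^*$ lies in $\Sigma$ and within $2\eta$ of some $f_j$. In that case (5) and (17) give $d(g^*,f_j)^2\le4\lambda/c=\omega$. Also, by Markov's inequality, with probability at least $1-\delta$,
$$\beta\|f^*-g^*\|^2\le\varepsilon_\delta^2\le\sigma\varepsilon_\delta\le\alpha r^2/c .$$
This implies $\|f^*-g^*\|\le r$ and $d(f^*,g^*)^2\le\omega$. So (ii) holds with $\delta_1=2\delta+\zeta$.

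*Condition (iii).* This is immediate if $\varepsilon=0$. Otherwise,
$$\mathbb E[\sigma^2a^2\mid f^*,g^*]=m\int D_{f^*,g^*}^2\,d\mu\le\frac{m\beta}{w_{\min}}\|f^*-g^*\|^2 .$$
Since $q\le2$, Jensen's inequality gives $\mathbb Ea^q\le\delta b^q$. Now use $\min\{x^2,1\}\le x^q$.

*Condition (iv).* Multiply its left side by $\tau^2$, and use $\tau^2\le\kappa r^2+w_{\max}\sigma^2$. The result is at most
$$\kappa r^2\Big(\frac Hm+\frac{\varepsilon_\delta^2}{\sigma^2}\Big)+w_{\max}\Big(\frac{\sigma^2H}m+\varepsilon_\delta^2+\sigma\varepsilon_\delta\Big).$$
By (4) and (5), each of these two terms is at most $2\alpha r^2/c$. Their sum is at most $\tau^2\omega$, as required. ∎

### A.5 Proof of Corollary 3.4

Define $r$ by
$$\alpha r^2=c'w_{\max}\Big(\sigma^2\,\frac{k+\log(N/\delta)}m+\sigma\varepsilon_\delta\Big).$$
Choose the coupling and $\tau,v,\nu,\lambda,b$ as in A.4, with $\zeta=0$. The arguments there, with $\log(N/\delta)$ in place of $H$, verify every hypothesis of Theorem A.2 except the accuracy of the list.

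Let $m_0=\lfloor m/2\rfloor\ge m/3$. For each subspace $V_j$, let $f_j$ be the minimal-norm minimizer over $V_j$ of
$$\sum_{i\le m_0}w(\theta_i)\big(y_i-L(\theta_i)(f)\big)^2 .$$
Condition on the signals, and fix $j$ with $g^*\in V_j$. Choose a basis of $V_j$ that is orthonormal for the inner product $\int L(\theta)(f)L(\theta)(g)\,d\rho$. Let $z(\theta)$ be the vector of measurements of this basis. Then $\mathbb E_\mu[wzz^\top]=I$ and $w\|z\|^2\le\kappa/\alpha$ a.e.

The matrix Chernoff bound [21] states that an average of $m_0$ independent positive semidefinite matrices of size at most $k$, with mean $I$ and norm at most $R$, is $\succeq I/2$ except with probability $ke^{-m_0/8R}$. So, except with probability $\delta$,
$$\Gamma=\frac1{m_0}\sum_{i\le m_0}w(\theta_i)z(\theta_i)z(\theta_i)^\top\succeq I/2 .$$
On this event, the coefficient vectors of $f_j-g^*$ and $f_j^\circ-g^*$ are $J(\Delta+n)$ and $Jn$, where
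$$Jx=\frac1{m_0}\Gamma^{-1}\sum_{i\le m_0}w(\theta_i)z(\theta_i)x_i,\qquad JJ^\top\preceq\frac{w_{\max}}{m_0}\Gamma^{-1}\preceq\frac{6w_{\max}}mI .$$

By (iii), $\|\Delta\|\le\sigma b$ except with probability $\delta$. By Gaussian concentration, $\|Jn\|\le\sigma\|J\|(\sqrt k+\sqrt{2\log(1/\delta)})$ except with probability $\delta$. Both coefficient vectors then have squared length at most
$$36\,w_{\max}\Big(\varepsilon_\delta^2+\sigma^2\,\frac{k+\log(1/\delta)}m\Big)\le\frac{\alpha r^2}{1000}.$$
The first inequality in (17) now gives (ii) with $\delta_1=4\delta$. ∎

### A.6 Proof of Theorem 4.1

By the Gilbert–Varshamov bound, there is a code $\mathcal C\subseteq\{\pm1\}^k$ with $|\mathcal C|\ge e^{k/8}$ and pairwise Hamming distances at least $k/4$.

(a) Let $\Theta$ consist of $\kappa$ blocks of $k$ points, with $\rho$ uniform. Choose a block and a codeword $x$ uniformly. Let $f^*$ equal $\sqrt\kappa\,x$ on that block and $0$ elsewhere. These signals have norm $1$, are at mutual distance at least $1$, and differ pointwise by at most $2\sqrt\kappa$. Hence $K(\mathcal P)\le4\kappa$, and any estimate with error less than $1/2$ identifies $f^*$.

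The chosen block contains $m/\kappa\le k/64$ sensors on average. So it contains more than $k/16$ with probability at most $1/4$. Otherwise, condition on the block, the placement, the noise and the randomness of the estimator. The data then take at most $2^{k/16}$ values, so identification has probability at most $2^{k/16}e^{-k/8}\le1/4$.

(b) Take $\kappa=1$ above, and multiply the signals by $t=\frac\sigma4\sqrt{k/m}$. For any placement, the mutual information between $f^*$ and the data is at most $mt^2/2\sigma^2=k/32$. By Fano's inequality, identification fails with probability at least
$$1-\frac{k/32+\log2}{k/8}\ge\frac12 .$$
The signals are $t$-separated, so the claim follows. ∎

### A.7 Proof of Theorem 4.2

**Construction.** In case (a), let $\xi$ be uniform on $\{-t,t\}$. In case (b), let $\xi=-t\sqrt\kappa$ with probability $1/\kappa$, and $\xi=0$ otherwise.

A point of $\Theta$ is a vector $x=(x_0,\dots,x_N)$, where $N$ will be large. Under $\rho$ its coordinates are independent, $x_0$ is Bernoulli$(\gamma/m)$, and $x_1,\dots,x_N$ are copies of $\xi$. Let $f_j(x)=x_j$ for $j\ge1$, so that $\|f_j\|=t$.

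Let $\mathcal P$ give mass $\delta/N$ to each $f_j$ and mass $1-\delta$ to a function $g$. We define $g$ and $\mathcal R$ as follows.

- If $p\le2$, let $g\equiv\varepsilon_\gamma$. Obtain $\mathcal R$ from $\mathcal P$ by moving mass $\gamma$ from $g$ to $0$.
- If $p>2$, let $g(x)=\sqrt m\,\varepsilon_\gamma x_0$, so that $\|g\|=\varepsilon$. Obtain $\mathcal R$ by moving all the mass at $g$ to $0$.

In both cases $W_p(\mathcal R,\mathcal P)\le\varepsilon$, $\mathrm{Cov}_{0,\delta}(\mathcal P)=1$, $g\ge0$ and $\|g\|\le t$.

**Nondegeneracy.** The secant between $f_j$ and $f_l$ satisfies $s^2\le\kappa$, so its integral in (3) equals $1$. Consider the secant between $f_j$ and $g$. In case (a), $\|f_j-g\|^2\le2t^2$, so $s^2\ge1/2$ when $x_j=-t$. In case (b), $\|f_j-g\|\le2t$, so $s^2\ge\kappa/4$ when $x_j\ne0$. Either way, the integral in (3) is at least $1/4$.

**Failure of the posterior.** Put $e_0=\varepsilon_\gamma/\sigma$ and $a^2=\sigma^{-2}\sum_ig(\theta_i)^2$. Let
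$$E=\{f^*=0,\ a^2\ge me_0^2\}.$$
Its probability is $\gamma$ if $p\le2$, and at least $(1-\delta)(1-e^{-\gamma})\ge3\gamma/8$ if $p>2$. Condition on $E$. Then $y=n$, and the noise and coordinates $1,\dots,N$ of the sensors keep their original joint law.

We measure likelihoods relative to that of the zero signal. The log-likelihood of $g$ is $-a^2/2+aZ$, where $Z$ is standard normal given the sensors. For large $m$, on the event $Z\le m^{1/4}$, it is at most
$$-me_0^2/2+e_0m^{3/4}. \tag{18}$$

Given $y$, the likelihoods of $f_1,\dots,f_N$ are i.i.d. As $N\to\infty$, their average therefore converges to $\prod_ih(y_i)$, where
$$h(u)=\mathbb E_\xi\exp\big(\xi u/\sigma^2-\xi^2/2\sigma^2\big).$$
We claim that $\mathbb E\log h(n_1)>-e_0^2/2$. In case (a), the inequality $\log\cosh u\ge u^2/2-u^4/12$ gives
$$\mathbb E\log h(n_1)\ge-t^4/4\sigma^4=-e_0^2/4 .$$
In case (b), $\log h\ge\log(1-1/\kappa)>-2/\kappa\ge-e_0^2/2$.

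Apply the law of large numbers to $\sum_i\log h(n_i)$ and compare with (18). The posterior odds of $\{f_1,\dots,f_N\}$ against $g$ tend to infinity in probability, as first $N\to\infty$ and then $m\to\infty$. So for every large $m$, we can choose $N$ such that $\hat f\in\{f_1,\dots,f_N\}$ with conditional probability at least $2/3$. The error is then exactly $t$, and $\frac23\cdot\frac{3\gamma}8=\gamma/4$. ∎

### A.8 Proof of Theorem 4.3

Let $\mathcal C$ be the code from A.6 and $N=|\mathcal C|$. Let $\Theta=\{1,\dots,k\}\sqcup\mathcal C$, with $\rho$ uniform. For $x\in\mathcal C$, define
$$f_x(i)=\sqrt{|\Theta|/k}\;x_i\quad(1\le i\le k),\qquad f_x(x')=\sqrt{|\Theta|}\;\mathbf 1\{x'=x\}\quad(x'\in\mathcal C).$$
Let $\mathcal P$ be uniform on these functions. If $x\neq x'$ are at Hamming distance $h$, then
$$\|f_x-f_{x'}\|^2=2+4h/k\in[3,6].$$

(a) The product $K(\mathcal P)(\theta)\rho(\{\theta\})$ is at most $4/(3k)$ on $\{1,\dots,k\}$, and at least $1/6$ on $\mathcal C$. Hence $C(\mathcal P)\ge N/6$ and $\mu^\star(\{1,\dots,k\})\le(4+k/2)/N$. The average of $\mu^\star(\{x\})$ over $x\in\mathcal C$ is at most $1/N$. So each sensor lands where $f^*\ne0$ with probability at most $k/N$.

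If $m\le N/(4k)$, it follows that $y=n$ with probability at least $3/4$. An estimator applied to $(\theta,n)$ is independent of $f^*$. It therefore lies within $1/2$ of $f^*$ with probability at most $1/N\le1/4$. This proves (a).

(b) Let $K=4|\Theta|/(3k)$ on $\{1,\dots,k\}$ and $K=0$ elsewhere. Then $\int K\,d\rho=4/3$, and every secant satisfies
$$\int\min\{s^2,K\}\,d\rho=\frac{4h/k}{2+4h/k}\ge\frac13 .$$
Apply Corollary 3.3 with $\alpha=1/3$, $r=1/2$, $\eta=\varepsilon=\zeta=0$ and $H\le k+\log(1/\delta)$. An error below $3/2<\sqrt3$ means exact recovery. ∎

### A.9 Proof of Theorem 4.4

Fix a realization $\theta_1,\dots,\theta_{m_*}$ of the placement with failure probability at most $\delta/4$. Let $\Sigma'$ be the set of signals whose conditional failure probability is at most $1/4$. By Markov's inequality, $\mathcal P(\Sigma')\ge1-\delta$.

If $f,g\in\Sigma'$ and $\|f-g\|\ge r$, their success events are disjoint. Their data distributions are therefore at total variation distance at least $1/2$. Pinsker's inequality gives $\sum_iD_{f,g}(\theta_i)^2\ge\sigma^2$, and hence
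$$\sum_i\min\{D_{f,g}(\theta_i)^2/\sigma^2,1\}\ge1 .$$
The empirical measure of the $\theta_i$, together with $\Sigma'$, now shows that $\Lambda\ge1/m_*$.

For the converse, apply Theorem A.2 with $f^*=g^*$, $b=0$, $v=\sigma^{-2}$, $\nu=1$, $\lambda=\Lambda/2$ and $\zeta=\delta$. Use the list from A.4. With probability at least $1-2\delta$, we have $g^*\in\Sigma$ and
$$\min_jd(g^*,f_j)^2\le4M^2\eta^2/\sigma^2\le\Lambda/2000=\omega .$$
Thus (ii) holds with $\delta_1=2\delta$. Conditions (i) and (iii) hold by construction, and (iv) follows from $m\ge2000H/\Lambda$. ∎

## B Discussion on the clipped constant

We give three situations in which (3) holds with $\mu=\rho$, while the Christoffel constant can be large or infinite.

**Bounded fields.** For point evaluation with $|f|\le F$ on $\Sigma$ and $r\le2F$, condition (3) holds with $\alpha=1$ and $\kappa=4F^2/r^2$. This covers fields with moving interfaces. For example, if $\mathcal P$ is the law of $\mathbf 1_{[0,U]}$ with $U$ uniform on $[0,1]$, then $K(\mathcal P)=\infty$ almost everywhere.

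**Bounded fourth moments.** Suppose that $\int s^2d\rho\ge\alpha_0$ and $\int s^4d\rho\le A$ for all $s\in\mathbb S_r(\Sigma)$. Since $\min\{x,\kappa\}\ge x-x^2/4\kappa$, condition (3) holds with $\alpha=\alpha_0/2$ and $\kappa=A/2\alpha_0$.

For Gaussian measurements $L(\theta)(f)=\langle\theta,f\rangle$ on $\mathbb R^d$, this gives $\alpha=1/2$ and $\kappa=3/2$. By contrast, a prior of full support has Christoffel constant $d$. For $p\le2$, Theorem 3.2 thus also sharpens the $O(\eta+\sigma)$ bound of [14], stated in terms of the covering number of $\mathcal P$.

**Arbitrary nondegenerate priors.** Suppose only that (2) holds and that $\int D_{f,g}^2\,d\rho\ge\alpha_0\|f-g\|^2$ on $\operatorname{supp}\mathcal P$. Given $\zeta>0$, choose a compact $\Sigma\subseteq\operatorname{supp}\mathcal P$ of mass at least $1-\zeta$.

By (2), $\mathbb S_r(\Sigma)$ is a continuous image of a compact set, so it is compact in $L^2_\rho$. The squares of its elements are therefore uniformly integrable. Hence (3) holds with $\alpha=\alpha_0/2$ and some finite $\kappa$.

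When $\mathcal R=\mathcal P$, Theorem 3.2 therefore gives a finite sensor count for every such prior, at every accuracy and confidence level. This includes centred Gaussian fields of infinite rank under point evaluation, for which $C(\mathcal P)=\infty$.
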